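\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Quasi-Polynomial Approximation Scheme with Age Dilation for Minimizing the Cost of Age of Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station sends stochastically generated packets to many users over unreliable channels, one packet per slot. Each user has a non-decreasing cost of age of information, given by a table and constant beyond it. For every fixed $\eta>0$, we compute in quasi-polynomial time a scheduling policy whose average cost, with ages divided by $1+\eta$ and rounded down, is at most $1+\eta$ times the true minimum. The generation and error probabilities are arbitrary, and so is the cost of any user with deterministic arrivals or a reliable channel. For the other users, the cost must consist of a bounded number of zero or exponential pieces up to polynomial factors, which covers violation, power, and exponential costs. The error is relative even when the minimum is exponentially small, and the guarantee extends to separate cost budgets for all users. Without the dilation of ages, no finite factor is attainable in quasi-polynomial time unless all of NP can be solved in such time.
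\end{abstract}

\section{Introduction}

Status updates for monitoring and control lose their value as they grow old. The age of information (AoI) measures this staleness at the receiver \cite{Kaul}. In ultra-reliable applications, the quantity of interest is often a nonlinear cost of AoI, such as the probability of missing a freshness deadline.

For the average AoI, scheduling policies with provable guarantees were given in \cite{Kadota18}, and for stochastic arrivals in \cite{Kadota21}. Whittle indices for stochastic arrivals were obtained without buffers in \cite{Hsu} and with buffers in \cite{Sun}.

For general non-decreasing costs, Tripathi and Modiano \cite{Tripathi} derived the Whittle index under deterministic arrivals. Tang, Sun, Yang, and Zhou \cite{Tang} proposed an index policy for buffered stochastic arrivals and unreliable channels, and observed numerically that it is nearly optimal for two users with a violation cost. Ni\~no-Mora \cite{Nino} treated the bufferless model. These works do not show how to approach the minimum cost of a general system. Likewise, the violation guarantees in \cite{Lin} are sufficient conditions for a particular family of schedulers.

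Approximation schemes are known for related deterministic problems, namely data broadcast \cite{KSY} and recharging bandits \cite{KI}. The closest result is due to Kleinberg and Mishra \cite{KM}. For pinwheel scheduling, which corresponds to hard deadlines, deterministic arrivals, and reliable channels, they meet any feasible deadlines up to a factor $1+\eta$ in polynomial time.

In this paper, we obtain a guarantee of this kind for the stochastic model of \cite{Tang}, with a separate cost table for each user. Our algorithm runs in quasi-polynomial time for fixed $\eta$, and it restricts the shape of a cost only when that user has both random arrivals and an unreliable channel (Assumption~\ref{as}). The main difficulty is that the optimum can be determined by exponentially rare events. Rounding a probability slightly may then change the cost by an exponential factor, and a simulation that works only with high probability is of no use. We use couplings that never fail to show that polylogarithmically many groups of identical users can reproduce the performance of any policy, up to the dilation. We then optimize over policies that observe only a histogram of rounded ages in each group.

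We borrow the insertion of spare slots from \cite{KM}, the separation of frequently and rarely served users from \cite{KSY,KI}, and linear grouping from bin packing \cite{FL}. Our rounding of timestamps resembles that of \cite{Datar}.

\section{System Model and Problem Formulation}

A base station (BS) serves $N$ user equipments (UEs) $U_1,\ldots,U_N$. In each slot, a packet for $U_n$ is generated with probability $\lambda_n\in(0,1]$. It replaces the buffered packet and can be sent from the next slot on. The BS schedules at most one UE per slot. A transmission to $U_n$ fails with probability $\epsilon_n\in[0,1)$, and we put $p_n=1-\epsilon_n$. All these events are independent, and the BS observes arrivals and outcomes. We allow a delivered packet to be sent again, which has no effect on the AoI.

Let $a_n(t)$ be the age of the newest generated packet and $h_n(t)$ the AoI of $U_n$. Then
\begin{equation}
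h_n(t+1)=\begin{cases}a_n(t)+1,&\text{if $U_n$ is served successfully},\\ h_n(t)+1,&\text{otherwise}.\end{cases}
\end{equation}
The cost $v_n$ is non-decreasing, with $v_n(0)=0$ and $v_n(h)=v_n(H)$ for $h\geq H$. For a causal, possibly randomized policy $\pi$ and $\eta\geq0$, define
\begin{equation}
C_n^{\eta}(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^{T}\E\, v_n\!\left(\left\lfloor\frac{h_n(t)}{1+\eta}\right\rfloor\right)
\end{equation}
and $\Xi^{\eta}(\pi)=\frac1N\sum_n C_n^{\eta}(\pi)$. The minimum average cost is $\Xi^{\ast}=\min_\pi\Xi^{0}(\pi)$. With $w_n(x)=v_n(x)-v_n(x-1)$, we have
\begin{equation}\label{eq:layers}
v_n\!\left(\left\lfloor\frac{h}{1+\eta}\right\rfloor\right)=\sum_{x=1}^{H}w_n(x)\,\mathbf 1\{h\geq(1+\eta)x\}.
\end{equation}
Thus dilation multiplies every age threshold by $1+\eta$.

The input consists of the rational numbers $\lambda_n$, $\epsilon_n$, and $v_n(1),\ldots,v_n(H)$, written in binary. We denote its length by $I$, so $I\geq NH$. We fix an integer $k\geq1$.

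\begin{Assumption}\label{as}
For every UE with both $\lambda_n<1$ and $\epsilon_n>0$, the set $\{1,\ldots,H\}$ splits into at most $k$ intervals. On each of them, $v_n$ is either zero or within a factor $I^k$ of the exponential of an affine function.
\end{Assumption}

The assumption holds for step functions with fewer than $k$ jumps of arbitrary heights, and for exponential costs. For $k\geq2$, it also holds for every table whose positive values differ by at most a factor $I^k$, including powers of degree at most $k$. It places no restriction on the relative weights of different UEs.

\section{Histogram Policies}

In this section, we reduce the system to a few groups, solve the grouped system, and combine the two steps. Fix $\eta\in(0,1]$, and put
\[
m=\lceil100/\eta\rceil,\qquad L=\lceil\log_2 I\rceil .
\]
By padding the input, we assume that $I$ is sufficiently large in terms of $m$ and $k$.

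The \emph{levels} are $x_1=1$ and $x_{i+1}=\min\{H,\lfloor(1+1/m)(x_i+1)\rfloor\}$. There are at most $L^2$ levels. For $1\leq x\leq H$, the smallest level $x^+\geq x$ satisfies $x^+\leq(1+1/m)x$.

A \emph{plan} is a list of groups. Group $g$ has a size $N_g$, probabilities $\lambda_g$ and $p_g$, and a \emph{target} $\Phi_g(x)\geq0$ for each level $x$. The \emph{system of the plan} has $N_g$ users with parameters $(\lambda_g,p_g)$ for each $g$. An \emph{assignment} places exactly $N_g$ UEs in each group $g$, all with $\lambda_n\geq\lambda_g$ and $p_n\geq p_g$. The \emph{charge} of $U_n$ in group $g$ is
\begin{equation}
Q_{n,g}=\sum_{x=1}^{H}w_n(x)\Phi_g(x^+).
\end{equation}

\begin{Theorem}\label{th:groups}
Under Assumption~\ref{as}, for every policy $\pi$ there are a plan and an assignment $n\mapsto g(n)$ with the following properties.
\begin{enumerate}
\item There are $L^{O(k+m\log m)}$ groups, and their probabilities occur among the $\lambda_n$ and $p_n$.
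\item $Q_{n,g(n)}\leq(1+4/m)C_n^0(\pi)$ for every $n$.
\item Some policy for the system of the plan gives
\begin{equation}\label{eq:target}
\Pr\big(h(t)\geq(1+12/m)x\big)\leq\Phi_g(x)
\end{equation}
for every member of every group $g$, every level $x$, and all large $t$.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:A}.
\end{IEEEproof}

We next compress the state. Let $\mathcal T_t$ be the set of integers $\sigma\leq t$ such that, for some $0\leq j\leq L$,
\[
2^j\mid\sigma\quad\text{and}\quad t-\sigma\leq(2m+1)2^j .
\]
At time $t$, round each generation time down to $\mathcal T_t\cup\{-\infty\}$. The \emph{cell} of a user consists of its group and the rounded ages of its newest generated and newest delivered packets. The \emph{histogram} records $t\bmod 2^L$ and the number of users in each cell.

\begin{Theorem}\label{th:lp}
For a plan with $G$ groups and targets of bit length polynomial in $I$, one can construct in time $I^{O(Gm^2L^2)}$ a linear program with two properties. It is feasible if some policy satisfies \eqref{eq:target}. Moreover, any feasible solution and any assignment yield a policy $\pi$ for the original system with $C_n^{\eta}(\pi)\leq Q_{n,g(n)}$ for all $n$.
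\end{Theorem}
\begin{IEEEproof}
Let $\hat h\geq h$ be the rounded AoI. For $h\leq2H$, take the least $j\geq0$ with $h\leq2m2^j$. Rounding is exact if $j=0$, and otherwise its error is less than $2^j<h/m$. Hence $\hat h\leq(1+1/m)h$.

Since $\mathcal T_{t+1}\subseteq\mathcal T_t\cup\{t+1\}$, the next rounded times depend only on the present rounded times, the arrivals, and the delivery. Users in a group have equal parameters. Therefore the histogram is the state of a finite Markov decision process whose actions are to idle or to serve an occupied cell. As $|\mathcal T_t|=O(mL)$, it has $I^{O(Gm^2L^2)}$ states. Its transition probabilities are found by enumerating the number of arrivals in each cell.

The linear program asks for stationary state--action frequencies \cite{Puterman} under which the expected fraction of group $g$ with $\hat h\geq(1+14/m)x$ is at most $\Phi_g(x)$, for all $g$ and all levels $x$. If a policy satisfies \eqref{eq:target}, any limit point of its expected empirical frequencies is feasible.

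Conversely, take a feasible solution. The BS runs a model of the system of the plan. It passes each arrival of $U_n$ to the model with probability $\lambda_{g(n)}/\lambda_n$, and each success with probability $p_{g(n)}/p_n$. It draws the initial histogram from the stationary distribution and places the members of each group in its cells uniformly at random. In each slot, it draws an action according to the solution and serves a uniformly chosen member of that cell.

The histogram is then stationary, and the members of a group are exchangeable. Once the artificial initial timestamps have left $\mathcal T_t$, the true AoI is at most the rounded AoI in the model. Since $(1+14/m)x^+\leq(1+\eta)x$, the claim follows from \eqref{eq:layers}.
\end{IEEEproof}

Searching over all plans gives our main result.

\begin{Theorem}\label{th:main}
Fix $\eta\in(0,1]$ and $k$. Under Assumption~\ref{as}, each of the following tasks can be completed in time
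\[
\exp\!\Big((\log I)^{O(k+\eta^{-1}\log(2/\eta))}\Big).
\]
\begin{enumerate}
\item Compute a policy $\pi$ and a number $Q$ such that
\[
\Xi^{\eta}(\pi)\leq Q\leq(1+\eta)\,\Xi^{\ast}.
\]
\item Given rational budgets $B_n\geq0$ as part of the input, either report correctly that no policy has $C_n^0\leq B_n$ for all $n$, or compute a policy with $C_n^{\eta}\leq(1+\eta)B_n$ for all $n$.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:B}.
\end{IEEEproof}

For the violation costs studied numerically in \cite{Tang}, the second part reads as follows. Suppose that some policy keeps the long-run probability of $h_n\geq D_n$ at most $B_n$ for all $n$, where $D_n\leq H$. Then the computed policy keeps that of $h_n\geq(1+\eta)D_n$ at most $(1+\eta)B_n$. This holds for all generation and error probabilities, and for budgets that are exponentially small or zero.

\section{Examples and Discussion}

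We first show that dilation is necessary. Take $\lambda_n=1$, $\epsilon_n=0$, and $v_n(h)=\mathbf 1\{h\geq D_n+2\}$. Then $\Xi^{\ast}=0$ exactly when every $U_n$ can be served once in every $D_n$ consecutive slots. This is the pinwheel problem. Kobayashi, Lin, and Swernofsky proved it strongly NP-hard (see \cite[Sec.~1]{Fotakis}), so it remains hard when the costs are given as tables. Consequently, approximating $\Xi^{\ast}$ within any finite factor in quasi-polynomial time would give such algorithms for all of NP.

We next show why the decoupled problem behind the Whittle index cannot serve as our benchmark. Take $\lambda_n=1$, $\epsilon_n=1/2$, and $v_n(h)=\mathbf 1\{h\geq10N\}$. When the channel constraint is imposed only on average, each UE may wait $2N$ slots after a success and then transmit until the next one. This uses less than $1/N$ of the slots and costs at most $2^{-8N+O(1)}$. In the actual system, some AoI reaches $12N$ whenever the last $12N$ slots contain fewer than $N$ successes. Hence, for large $N$, every policy has
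\[
\Xi^{0.2}(\pi)\geq\tfrac1N\Pr\big(\mathrm{Bin}(12N,\tfrac12)<N\big)\geq2^{-7.1N}.
\]
The relaxed bound is thus exponentially out of reach even with $20\%$ dilation.

Finally, the constants in our scheme are far too large for implementation. In the special case of pinwheel scheduling, the scheme of \cite{KM} is faster and accepts deadlines written in binary.

\section{Conclusion}

For tabulated costs satisfying Assumption~\ref{as}, the minimum cost of AoI under stochastic arrivals and unreliable channels can be matched in quasi-polynomial time, up to arbitrarily small fixed losses in age and cost. We have not obtained polynomial time, and we have not treated unbounded costs. Assumption~\ref{as} enters the proof only once, to count the possible tail requirements far above a UE's usual age. Whether it can be removed remains open.

\appendices

\section{Proof for Theorem \ref{th:groups}}\label{app:A}

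\subsection{The benchmark and the classes}

The ages capped at $H$ form a finite Markov decision process. A limit point of the expected state--action frequencies of $\pi$ defines a randomized Markov policy together with a stationary distribution. We call this stationary process the \emph{benchmark}. In it, let $F_n(x)=\Pr(h_n\geq x)$, and let $\ell_n$ be the probability that $U_n$ is scheduled. Then $\sum_n\ell_n\leq1$ and
\[
C_n:=\sum_{x}w_n(x)F_n(x)\leq C_n^0(\pi).
\]
Allowing infinite values, put
\[
\alpha_n=-\ln(1-\lambda_n),\quad c_n=-\ln\epsilon_n\geq p_n,\quad \tau_n=\frac1{p_n\ell_n}.
\]
An age below $x$ requires both an arrival and a success in the last $x$ slots. Hence
\begin{equation}\label{eq:floor}
F_n(x)\geq\max\{e^{-\alpha_nx},\,e^{-c_nx},\,1-x/\tau_n\}.
\end{equation}

Let $\theta=1/(100m)$, and let $A\geq20$ be an integer constant chosen below. We distinguish three sorts of UEs.
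\begin{itemize}
\item $U_n$ is \emph{dormant} if $\min\{\alpha_n,1/\tau_n\}\leq1/(mH)$. Then $F_n\geq1-1/m$. These UEs form one group, with their smallest parameters and all targets equal to $1$.
\item A non-dormant $U_n$ is \emph{heavy} if $\ell_n>L^{-3A}$. It forms its own group, with its own parameters and targets $F_n(x)$.
\item All other UEs are \emph{light}.
\end{itemize}

For light UEs, the finite values of $\alpha_n,c_n,\tau_n$ lie in $[1/(mI),mI]$. We split them into at most $L^4$ \emph{classes}, in each of which each of these three quantities is either always infinite or varies by a factor at most $1+\theta$. For a class, let $b$ be its size, let $\alpha$ and $\tau$ be the largest $\alpha_n$ and $\tau_n$, and let $c$ and $p$ be the smallest $c_n$ and $p_n$. Since $c_n\leq2c$ implies $p_n\leq2p$,
\begin{equation}\label{eq:load}
\sum_{\text{classes}}\frac{b}{p\tau}\leq2,\qquad p\tau\geq\frac{L^{3A}}2 .
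\end{equation}
Put $\beta=\min\{\alpha,c\}/L^7$. By \eqref{eq:floor},
\begin{equation}\label{eq:range}
F_n(x)\geq e^{-2L^7\beta x}.
\end{equation}

For a given class, a level $x$ is \emph{low} if $x\leq\tau/m$, \emph{far} if $x>m^4\tau$, and \emph{near} otherwise. There are $O(m\log m)$ near levels. Each class is of one of three kinds:
\begin{itemize}
\item[(a)] $\alpha\leq c/L^7$, which includes $c=\infty$;
\item[(b)] $\alpha=\infty$ and $c<\infty$;
\item[(c)] $c/L^7<\alpha<\infty$.
\end{itemize}
In kind (c), Assumption~\ref{as} applies, and \eqref{eq:load} gives $\beta x\geq L^2$ for $x\geq\tau/m$.

\subsection{Two uses of spare slots}

We group real slots into \emph{virtual slots}. Every $m$th virtual slot consists of a \emph{spare} slot followed by an ordinary slot. Every other virtual slot is a single ordinary slot. The benchmark runs in the ordinary slots. Until the last subsection, times and ages are measured in virtual slots.

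A \emph{round} consists of $R=mL^A$ virtual slots. For $y\geq\tau/m$, let $\Delta(y)$ be the largest multiple of $R$ not exceeding $y/m$. By \eqref{eq:load}, $\Delta(y)\geq y/(2m)$. The \emph{fine} and \emph{coarse} lengths of a class are
\[
\Delta_{\rm f}=\Delta(\tau/m),\qquad\Delta_{\rm c}=\Delta(m^4\tau).
\]
We introduce several tasks. Each divides time into \emph{steps} of some length $\Delta$ and receives spare slots, spread evenly over the rounds of each step. Within a round, tasks receive their slots in the order in which they are introduced. We check at the end that there are enough spare slots.

A task works through a list of $s$ users by attempting each until it succeeds. Suppose that their error exponents are at least $c$, where $c<\infty$. The number $Y$ of attempts needed is stochastically at most $s+(E_1+\cdots+E_s)/c$, where the $E_i$ are independent unit exponentials. For $0<\vartheta<1$, Markov's inequality gives
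\begin{equation}\label{eq:list}
\Pr(Y>y)\leq\vartheta^{-s}e^{-(1-\vartheta)c(y-s)}.
\end{equation}

\emph{Polling.} A polling task starts a list of at most $s$ users in each step and receives $ms/p+\Delta/L^5$ spare slots per step. By \eqref{eq:list} with $\vartheta=1/2$ and $c\geq p$, it fails to finish with probability at most $e^{-c\Delta/(2L^5)}$, whatever the past. If $c=\infty$, it never fails. For any given steps of total length at least $x/(2m)$, it follows that
\begin{equation}\label{eq:poll}
\Pr(\text{all these steps fail}\mid\text{past})\leq e^{-cx/L^6}.
\end{equation}
If $\Delta\leq x/m$, every window of length $2x/m$ contains such steps.

Polling alone is not reliable enough, because benchmark tails may be much smaller than \eqref{eq:poll}. The second use of spare slots has no failure event. It rests on an elementary coupling.

\begin{Lemma}\label{lem:couple}
Let $T\in\{0,1,\ldots,\infty\}$ satisfy $\Pr(T>j)\leq e^{-\gamma j}$ for $1\leq j\leq j_0$. Suppose that at stage $j$ we know whether $T\leq j$, and if so its value. From $T$ and private randomness, we can produce independent Bernoulli$(1-e^{-\gamma})$ variables $X_1,\ldots,X_{j_0}$ such that $X_j$ is known at stage $j$ and $X_j=0$ for $j<T$.
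\end{Lemma}
\begin{IEEEproof}
Let $T'\geq1$ be geometric with $\Pr(T'>j)=e^{-\gamma j}$. After truncation at $j_0+1$, it stochastically dominates $T$. When $T$ is revealed, draw $T'\geq T$ from a monotone coupling. Put $X_j=0$ for $j<T'$ and $X_{T'}=1$, and draw the later variables independently. Before $T$ is revealed, the output is zero.
\end{IEEEproof}

\begin{Lemma}[Pooling]\label{lem:pool}
Suppose that a schedule makes a stream of attempts with error exponents in $[c,(1+\theta)c]$, where $c<\infty$. Let $\mathcal B$ be a list of $s$ users with exponents at least $c$. Grant $ms/p+R$ spare slots per step. In each round, grant a further $\lceil3\theta r\rceil$ spare slots, where $r$ is the number of stream attempts in the previous round.

Then the stream can be redirected to $\mathcal B$, and outcomes with exactly the original law can be reported to the schedule, so that the following holds surely. Whenever a success is reported in step $i$, every member of $\mathcal B$ has already been served successfully in step $i-1$ or $i$.
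\end{Lemma}
\begin{IEEEproof}
For step $i$, start working through $\mathcal B$ in the fixed spare slots of step $i-1$. Continue in the stream slots and the further spare slots of step $i$. Two rounds contain at most $4R$ attempts. Thus, by the $j$th stream attempt of step $i$, the number of attempts offered to the list is at least
\[
ms/p+R+j+3\theta(j-4R)\geq ms/p+(1+3\theta)j.
\]
Let $T$ be the least $j\geq0$ for which the right side is at least $Y$. The event $T\leq j$ is known after attempt $j$, and it implies that the list is finished.

We have $(1-\theta)(m-1)\geq\ln(1/\theta)$ and $(1-\theta)(1+3\theta)\geq1+\theta$. Hence \eqref{eq:list} with $\vartheta=\theta$ gives
\[
\Pr(T>j)\leq e^{-(1+\theta)cj}.
\]
Apply Lemma~\ref{lem:couple}, and thin each resulting success to the probability that the schedule expects. The reports of a step use only that step's variable $Y$ and private randomness. They are therefore independent of other steps and of all other randomness driving the schedule.
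\end{IEEEproof}

\subsection{A schedule with few target vectors}

Consider a \emph{virtual system} in which every light UE keeps its $p_n$ but has the arrival exponent $\alpha$ of its class. The other UEs are unchanged. We run the benchmark on suitably thinned arrivals, and we do not tell it about additional deliveries. We construct a schedule and targets such that, for every light UE and all large $t$,
\begin{equation}\label{eq:virtual}
\Pr\big(h_n(t)\geq(1+6/m)x\big)\leq\Phi_n(x).
\end{equation}
Throughout, the age of a light UE exceeds its benchmark age by at most $2\Delta_{\rm f}$. Only the leaders introduced below can exceed it at all. We write
\[
q(x)=e^{-\alpha x/(2m)}+e^{-cx/L^6}.
\]
Since $q(x)\leq2e^{-L\beta x}$, we have $q(x)\leq e^{-3\beta x}$ when $\beta x\geq1$.

\emph{Low levels.} Put $\Phi_n(x)=1$. By \eqref{eq:floor}, this is at most $(1+3/m)F_n(x)$.

\emph{Far levels, kind (a).} Poll the whole class with step $\Delta_{\rm c}$. An age can reach $(1+6/m)x$ only if the UE is not served in the last $2x/m$ slots, or has no arrival in the $x$ slots before them. By \eqref{eq:poll}, this has probability at most
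\begin{equation}\label{eq:kinda}
e^{-cx/L^6}+e^{-\alpha x}\leq(1+1/m)e^{-\alpha x}.
\end{equation}
Here we used $\alpha\leq c/L^7$ and $cx\geq p\tau/m$. Take the right side as the common target. By \eqref{eq:floor}, it is at most $(1+1/m)F_n(x)$.

\emph{Far levels, kind (b).} For each far level $x$, choose a \emph{leader} that minimizes $F_n(x)$ in the class. Introduce a fictitious user $U_0$ with error exponent $c$. Apply Lemma~\ref{lem:pool} with step $\Delta_{\rm f}$ to the benchmark's attempts on the leaders, taking the leaders and $U_0$ as the list. Apply it again with step $\Delta_{\rm c}$ to the attempts on $U_0$, taking the whole class as the list.

A fresh packet is always available. Thus the age of a leader exceeds its benchmark age by at most $2\Delta_{\rm f}$. The age of any member exceeds the benchmark age of any leader by at most $2\Delta_{\rm f}+2\Delta_{\rm c}$. Hence \eqref{eq:virtual} holds with the common target $\min_{n'}F_{n'}(x)$, where $n'$ ranges over the class.

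\emph{Far levels, kind (c).} Poll the whole class with step $\Delta_{\rm c}$. If $h_n(t)\geq(1+6/m)x$, the benchmark age was at least $x$ at time $t-\lceil3x/m\rceil$. After that time, either there was no arrival for $x/(2m)$ slots, or there was no service in the last $2x/m$ slots. The probability in \eqref{eq:virtual} is therefore at most $e^{-3\beta x}F_n(x)$.

Where $v_n(x)=0$, put $\Phi_n(x)=1$. On any other interval of Assumption~\ref{as}, we have $C_n>0$, and there is an affine function $\kappa$ with
\[
|\ln(v_n(x)/C_n)-\kappa(x)|\leq k\ln I.
\]
Put
\[
z(x)=\left\lfloor\frac{\max\{\kappa(x),0\}}{\beta x}\right\rfloor,\qquad\Phi_n(x)=e^{-(z(x)+2)\beta x}.
\]
Since $v_n(x)F_n(x)\leq C_n$ and $F_n(x)\leq1$, we have $F_n(x)\leq I^ke^{-z(x)\beta x}$. As $\beta x\geq L^2$, this proves \eqref{eq:virtual}. Moreover,
\begin{equation}\label{eq:kindc}
v_n(x)\Phi_n(x)\leq I^ke^{-\beta x}C_n\leq\frac{C_n}{mL^2}.
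\end{equation}

By \eqref{eq:range}, $z(x)\leq3L^7$. The values of $z$ on one interval are thus determined by the signs of $\kappa(x)-i\beta x$, over the levels $x$ and $1\leq i\leq3L^7$. These expressions define at most $3L^9$ lines in the plane of the two coefficients of $\kappa$, so there are $O(L^{18})$ sign patterns. Including the positions of the intervals among the levels, the class has $L^{O(k)}$ vectors of far targets.

\emph{Near levels.} Fix a near level $x$, rank the class by increasing $F_n(x)$, and put $s=\lceil b/L\rceil$. Use steps of length $\Delta(x)$. At each step boundary, select the first $2s$ UEs in this ranking whose benchmark age is at least $x$, or all of them if there are fewer. Wait one step, and poll the selected UEs in the next.

Let $U_n$ have rank $r$, and put $r'=s\lfloor r/s\rfloor$. Let $f_n$ be the tail probability of the UE of rank $r'$, with $f_n=0$ if $r'=0$. Then $f_n\leq F_n(x)$, and $f_n$ takes at most $L+1$ values. If $U_n$ is eligible but not selected, at least $s$ UEs of rank at most $r'$ are eligible. By Markov's inequality, this has probability at most $bf_n/s\leq Lf_n$.

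Suppose that $h_n(t)\geq(1+6/m)x$. Then $U_n$ was eligible at the boundary between two and three steps before $t$. If it was selected, either the waiting step had no arrival or the poll failed. So the probability in \eqref{eq:virtual} is at most
\begin{equation}\label{eq:rescue}
\min\{F_n(x),\;Lf_n+q(x)F_n(x)\}.
\end{equation}
We choose the target by two rules.
\begin{itemize}
\item If $\beta x<1$ or $F_n(x)<2Lf_n$, round $F_n(x)$ up to an integer power of $1+1/m$. In the first case $F_n(x)\geq e^{-2L^7}$, and in the second $F_n(x)\in[f_n,2Lf_n]$.
\item Otherwise, put $\Phi_n(x)=Lf_n+u_n$. Here $u_n$ is $e^{-3\beta x}F_n(x)$ rounded up to an integer power of $e^{-\beta x}$, and $u_n=0$ if $\beta=\infty$. Both terms are at most $F_n(x)/2$. By \eqref{eq:range}, $u_n$ takes $O(L^7)$ values.
\end{itemize}
Either target is at least \eqref{eq:rescue} and at most $(1+1/m)F_n(x)$. At most $L^9$ target values occur in the class at this level.

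Call two light UEs of the same \emph{type} if they have the same class and the same targets. The number of types is $L^{O(k+m\log m)}$, and this bound does not involve $A$. We now fix $A=O(k+m\log m)$ so that there are at most $L^{A-1}$ types.

\subsection{Making the users of a group identical}

Consider a type with $b'$ members, numbered by increasing $p_n$. Split it into consecutive groups of size $s=\lceil b'/L\rceil$, the last possibly smaller. Give each group its smallest success probability and the smallest arrival exponent $\alpha'\geq\alpha/(1+\theta)$ of the class. This completes the list of groups and the assignment. There are at most $1+L^{3A}+L^A$ groups, which proves property~1.

The system of the plan now simulates the virtual system, whose users we call \emph{roles}. Heavy users play their own roles and ignore arrivals in spare slots. Any role without a player is simulated with private randomness.

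\emph{Groups other than the first.} User $i>s$ of a type plays role $i-s+1$ of that type. These roles are distinct and differ from role~1. The success probability of such a role is at most that of its player's group, so its outcomes are obtained by thinning.

For arrivals, consider a spare slot and the next $m$ ordinary slots, indexed $0,\ldots,m$. Let $T$ be the index of the player's first arrival. For $j\leq m$,
\[
\Pr(T>j)=e^{-\alpha'(j+1)}\leq e^{-\alpha j}.
\]
Lemma~\ref{lem:couple} produces arrivals with exponent $\alpha$, each backed by an actual packet generated at most $m$ slots earlier. The player's age exceeds that of its role by at most $m$. These groups keep the targets of their type.

\emph{First groups, kind (a).} These users play no role. Poll all of them in a class by a single task with step $\Delta_{\rm f}$, and treat their arrivals as above. The argument for \eqref{eq:kinda} now applies at every level that is not low. Use its right side as the target at those levels, and $1$ at low levels.

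\emph{First groups, kinds (b) and (c).} The whole group plays role~1. Apply Lemma~\ref{lem:pool} with step $\Delta_{\rm f}$ to all attempts on that role.

In kind (c), the probability that some member has no arrival during the real slots of step $i-2$ is at most
\[
Ne^{-\alpha'(1+1/m)\Delta_{\rm f}}\leq Ne^{-\alpha(1+1/(2m))\Delta_{\rm f}}\leq e^{-\alpha\Delta_{\rm f}}.
\]
The last inequality follows from $\alpha>c/L^7$ and \eqref{eq:load}. We can therefore draw the role's arrivals in step $i$ with the correct law, independently across steps, so that there are none unless every member had an arrival in step $i-2$. In kind (b), every member always has such an arrival.

Suppose that the role receives a packet generated in step $i$. By Lemma~\ref{lem:pool}, every member has by then been served in step $i-1$ or later. It thus holds a packet from step $i-2$ or later, and its age exceeds the role's by at most $3\Delta_{\rm f}$. These groups keep the targets of their type.

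Each user drives at most one role, and arrivals and outcomes are simulated from separate randomness. Hence the virtual system has exactly its intended law. By \eqref{eq:virtual} and \eqref{eq:kinda}, every light user of the plan satisfies
\begin{equation}\label{eq:last}
\Pr\big(h(t)\geq(1+9/m)x\big)\leq\Phi_g(x).
\end{equation}

\subsection{Spare slots, real time, and charges}

The supply of spare slots is $1/m$ per virtual slot. The demand per virtual slot is bounded in every round as follows. Implied constants may depend on $m$.
\begin{itemize}
\item Each class has one task with step $\Delta_{\rm c}\geq m^3\tau/2$ and list size $b$. By \eqref{eq:load}, the terms $ms/p$ of these tasks total at most $4/m^2$.
\item The other lists of a class have total size $O(b/L+L^A)$ and steps of length at least $\tau/(2m^2)$. By \eqref{eq:load}, their terms $ms/p$ total $O(1/L)$.
\item There are $O(L^4)$ polling tasks, so the terms $\Delta/L^5$ total $O(1/L)$.
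\item Lemma~\ref{lem:pool} is applied in three layers. The streams of one layer are disjoint and have at most $2R$ attempts per round. The further slots thus total at most $18\theta=0.18/m$ before rounding.
\item There are $O(L^{A-1})$ tasks. The terms $R$ and the rounding of each allocation to whole slots per round total $O(1/L)$.
\end{itemize}
The sum is below $1/m$, so the schedule is feasible.

We return to real time. If a heavy user has virtual age at most $x-1$, its real age is at most
\[
x-1+\lceil(x-1)/m\rceil<(1+1/m)x.
\]
If a light user has virtual age $y$, its real age is at most $(1+1/m)y+2$. For $y<(1+9/m)x$ and $x>\tau/m$, this is less than $(1+12/m)x$. Together with \eqref{eq:last}, these bounds prove \eqref{eq:target}. Dormant users and low levels have target $1$ and need no argument.

Finally, every target is at most $(1+3/m)F_n(x)$, except at far levels of kind (c). The weights $w_n(y)$ with $y^+=x$ sum to at most $v_n(x)$. By \eqref{eq:kindc}, these exceptional levels therefore contribute at most $C_n/m$ to the charge. Since $F_n(y^+)\leq F_n(y)$, we obtain $Q_{n,g(n)}\leq(1+4/m)C_n$, which is property~2.

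\section{Proof for Theorem \ref{th:main}}\label{app:B}

Enumerate all plans that satisfy property~1 of Theorem~\ref{th:groups} and have targets in
\[
\{0\}\cup\{(1+1/m)^{-i}:0\leq i\leq4mI^2\}.
\]
There are $\exp(L^{O(k+m\log m)})$ such plans. Keep those whose linear program in Theorem~\ref{th:lp} is feasible.

For the first task, find for each kept plan an assignment of least total charge, if one exists, by minimum-cost matching. Return the best policy and its average charge $Q$. For the second task, use bipartite matching to look for an assignment with $Q_{n,g(n)}\leq(1+\eta)B_n$ for all $n$, and report infeasibility if no kept plan has one. The running time is as claimed, and Theorem~\ref{th:lp} bounds the cost of any returned policy.

It remains to show that a suitable plan is enumerated. Apply Theorem~\ref{th:groups} to a policy $\pi$, cap the targets at $1$, and round them up to the above set. Property \eqref{eq:target} is preserved, and a zero charge remains zero. The smallest positive target in the set is at most $2^{-4I^2}$, and $v_n(H)\leq2^I$. Thus the new charge of $U_n$ is at most
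\begin{equation}\label{eq:final}
(1+6/m)C_n^0(\pi)+2^{-3I^2},
\end{equation}
and it is zero if $C_n^0(\pi)=0$.

For the second task, let $\pi$ meet the budgets. A positive budget is at least $2^{-I}$, so \eqref{eq:final} is at most $(1+\eta)B_n$. A zero budget gives a zero charge. Hence infeasibility is never reported wrongly.

For the first task, let $\pi$ be optimal. Such a policy exists because the capped process is finite. The case $\Xi^{\ast}=0$ is immediate. Otherwise, we claim that $\Xi^{\ast}\geq2^{-2I^2}$.

If some UE with a nonzero cost has $\lambda_n<1$ or $\epsilon_n>0$, then every policy has $\Pr(h_n(t)\geq H)\geq2^{-IH}$ for large $t$. This gives $\Xi^{\ast}\geq2^{-I-IH}/N$. If there is no such UE, the UEs with nonzero costs form a deterministic system with at most $H^N$ states. Every cycle of this system is reached by repeating its actions, so $\Xi^{\ast}$ is the least mean cost of a simple cycle. Being positive, it is at least $2^{-I}/(NH^N)$. Both bounds prove the claim.

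Averaging \eqref{eq:final} now gives $Q\leq(1+7/m)\Xi^{\ast}\leq(1+\eta)\Xi^{\ast}$.

\end{document}
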